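\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\eps}{\varepsilon}
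\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}

\title{Reconstructing Training Data at the Parameter-Counting Limit, Provably}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradient with $P$ entries cannot determine more than about $P/d$ training samples of dimension $d$. We prove that an ordinary deep network leaks this many, up to logarithmic factors, and that they can be extracted in polynomial time. For a ReLU network of polylogarithmic depth at its Gaussian initialization, one gradient yields the exact inputs and labels of an arbitrary batch of $B$ separated unit vectors once the width is $\tilde\Omega(\min\{B,\sqrt{Bd}\})$. This width is optimal up to logarithmic factors, even for an attacker who chooses the weights and has unlimited time. The batch may be almost quadratically larger than the number of neurons, and a large constant depth already gives an exponent arbitrarily close to the optimal one. The reason is that depth creates neurons that fire on very few samples. Pairs of such neurons in consecutive layers turn the gradient into a hash table for the batch.
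\end{abstract}

\section{Introduction}

Clients in federated learning share gradients in place of data. Their most basic protection is aggregation: a gradient is a sum over many samples, and one hopes that a large enough sum cannot be taken apart. How large is large enough?

Many experiments show that moderate batches can be reconstructed \citep{zhu,geiping}. \citet{wang} gave a proof for two-layer networks. Their tensor method approximately recovers $B\le\tilde O(d^{1/4})$ linearly independent samples when the width $m$ exceeds $d$ times factors depending on $B$ and on the conditioning of the data. They observed that this is far from what counting equations and unknowns would allow, and that their method gains nothing from depth. We take up both of the resulting questions.

\paragraph{Question 1:} {\em Can an efficient attacker recover the batch as soon as the gradient has about as many entries as the batch has unknowns?}

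In a deep network this would mean $Bd\approx md+m^2$. For $d\ll m$ the batch would then be much larger than the width. Existing exact attacks stop well short of this regime. They rely on the gradient having low rank, or they extract one sample per neuron. We show that the answer is yes, up to logarithmic factors, for a passive observer of a randomly initialized network.

\paragraph{Question 2:} {\em Does depth make a network leak more?}

It does. A two-layer network needs width at least $B/2$ to determine a typical batch, whatever its weights. For $d\le B$, we show that a deep network needs only width about $\sqrt{Bd}$. Depth supplies the additional equations, and it also makes them easy to solve.

Our contributions are as follows.
\begin{itemize}
\item We give a polynomial-time algorithm that recovers all inputs and labels exactly from one gradient of a Gaussian ReLU network with $L$ hidden layers, provided that
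\[
m^{2-O(1/\sqrt{\delta L})}\ \ge\ (L\log m)^{O(1)}\,B\min\{B,d\}.
\]
Here $\delta$ is the minimum distance between the normalized inputs. We make no distributional, rank or incoherence assumption. For $d\le B$, the algorithm reads a single weight gradient and tolerates adversarial noise of inverse polynomial size.
\item Together with a dimension count, this determines the width threshold at polylogarithmic depth. It is $\tilde\Theta(\min\{B,\sqrt{Bd}\})$, both for identifiability and for polynomial-time reconstruction.
\item We extend exact input recovery to multi-class networks with the cross-entropy loss. Further layers can be stacked on top at no cost in width.
\end{itemize}

\section{Related Work}

\paragraph{Gradient Inversion.}
\citet{liu} analyze the attack of \citet{wang} under several defenses, with error $\tilde O(B\sqrt{d/m})$ in the undefended case. \citet{kariyappa} treat the problem as independent component analysis. SPEAR \citep{spear} recovers batches exactly at unmodified weights when $B\le\min\{m,d\}$, in time exponential in $B$. \citet{spearpp} accelerate it in practice by dictionary learning.

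A second family of attacks builds on the fact that a neuron activated by one sample reveals its input \citep{phong}. \citet{pan} study such exclusively activated neurons, and \citet{fowl}, \citet{boenisch} and \citet{diana} design weights that isolate samples. \citet{shariati} subtract recovered samples to isolate new ones, and \citet{gong} combine the extraction of hidden activations with compressed sensing. Our attack is also based on isolation. Its unit is a single weight, that is, a pair of neurons, and the sparsity it needs arises without tampering. To our knowledge, no earlier polynomial-time guarantee at random weights reaches the parameter count or allows more samples than neurons.

\paragraph{Reconstruction from Trained Weights.}
Parameter counting also guides attacks on trained models \citep{haim}. \citet{iurada} propose $P\gg Bd$ as a law of data reconstruction. They support it by experiments and by identifiability results for random features. \citet{tansley} and \citet{tansleycartis} prove finite-width guarantees for the solutions of reconstruction objectives, without a polynomial bound on the time needed to find them. As in these two papers and in SPEAR, we use the first layer to find the span of the data when $d>B$.

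\paragraph{Deep Random Networks.}
Correlations in a random ReLU network follow the arc-cosine kernel \citep{cho,daniely} and approach one at rate $\ell^{-2}$ in the depth $\ell$ \citep{hayou}. Consequently, a deep neuron varies little across samples \citep{luther}. We turn this known effect into an attack. Our last step inverts a random network, a problem studied by \citet{hand} and, without expanding layers, by \citet{cocola}. Our measurements are selected by the unknown sample itself, so we give a separate analysis. It uses the counting of linear regions \citep{bora}, the counting of sign changes \citep{allenzhu}, and a small-ball bound \citep{mendelson}. Recognizing an isolated coefficient by its repeated value is an idea from sparse recovery \citep{sudocodes}.

\section{Preliminaries}

\paragraph{Notation:} Vectors are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $M^\dagger$ is the pseudoinverse of $M$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\asymp$ is equality up to such constants. In our results, tildes hide polylogarithmic factors only. Running time counts arithmetic operations on real numbers, including square roots, logarithms and Gaussian draws.

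\paragraph{Setup:} Let $\sigma(z)=\max\{z,0\}$. The network is
\begin{equation}\label{eq:net}
\bh_0(\bx)=\bx,\qquad \bh_\ell(\bx)=\sqrt{2/m}\;\sigma(W_\ell\bh_{\ell-1}(\bx))\quad(1\le\ell\le L),\qquad f(\bx)=\ip{\ba}{\bh_L(\bx)}.
\end{equation}
The entries of $W_1\in\R^{m\times d}$, $W_2,\dots,W_L\in\R^{m\times m}$ and $\ba\in\R^m$ are independent standard Gaussians. Other layerwise variances only rescale the gradient and the labels by known factors. The number of parameters is $P=md+(L-1)m^2+m$. We abbreviate
\[
\Lambda:=L\log m .
\]

A client holds a batch $(\bx_i,y_i)_{i\in[B]}$ that is independent of the weights. The attacker sees the weights and the gradient of $\frac12\sum_i(f(\bx_i)-y_i)^2$. We write $G_\ell$ for the gradient with respect to $W_\ell$, and $r_i=f(\bx_i)-y_i$ for the residuals.

A neuron of layer $\ell$ with weight vector $\bw$ \emph{fires} on $\bx$ if $\ip{\bw}{\bh_{\ell-1}(\bx)}>0$. Let $D_\ell(\bx)$ be the diagonal indicator matrix of the firing neurons. The Jacobians of the features are
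\[
J_0(\bx)=I,\qquad J_\ell(\bx)=\sqrt{2/m}\,D_\ell(\bx)W_\ell J_{\ell-1}(\bx).
\]
For every $\bx$ we have $\bh_\ell(\bx)=J_\ell(\bx)\bx$, and $J_\ell(\bx)$ is unchanged by positive rescaling of $\bx$.

\section{Method}

We first treat $d\le B$. The attack extracts about $d$ activations of each sample from $G_L$ and then solves for the sample. The case $d>B$ reduces to this one.

\subsection{Isolating Samples with Pairs of Neurons}

Deep in the network, the features of the batch are close to $\bar\bmu+s\bxi_i$. Here $\bar\bmu$ is a common unit vector, $s\asymp1/L$, and the $\bxi_i$ are unit vectors with small pairwise inner products. This holds even when the inputs are strongly correlated. A neuron therefore fires on $\bx_i$ roughly when
\[
\ip{\bw}{\bxi_i}>-\ip{\bw}{\bar\bmu}/s .
\]
The right side is a threshold shared by all samples, with standard deviation of order $L$. Thus many neurons have a threshold near any prescribed level $t\le\sqrt{2\log m}$, and each of them fires on about an $e^{-t^2/2}$ fraction of the batch. The attacker can find these neurons by running the network on random inputs of its own, which we call probes.

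We choose one level for layer $L$ and one for layer $L-1$, and call the selected neurons \emph{quiet}. They index the quiet rows and quiet columns of $G_L$. Let $R_i$ and $S_i$ be the sets of quiet rows and quiet columns that fire on $\bx_i$. Let $\bw_k$ be the $k$-th row of $W_{L-1}$, and put
\[
z_{ik}=\ip{\bw_k}{\bh_{L-2}(\bx_i)},\qquad I_k=\{i:k\in S_i\},\qquad I_{jk}=\{i\in I_k:j\in R_i\}.
\]
By the chain rule, for quiet $j$ and $k$,
\begin{equation}\label{eq:hash}
Y_{jk}:=\frac{m}{2a_j}(G_L)_{jk}=\sum_{i\in I_{jk}}r_iz_{ik}.
\end{equation}
So sample $i$ writes only to the block $R_i\times S_i$. The levels are tuned so that $|R_i|$ is polylogarithmic and $|S_i|$ is about $d$. If $Bd\ll m^2$, most entries of a block are touched by no other sample. The value $r_iz_{ik}$ then repeats many times in column $k$, and Algorithm~\ref{alg:hash} looks for these repetitions.

\begin{algorithm}[ht]
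\caption{Extracting the activations of individual samples}\label{alg:hash}
\begin{algorithmic}[1]
\State {\bf\underline{Setup:}} We are given the weights and an estimate $\hat G_L$ of $G_L$. Put $n_L=\Lambda^3$ and $n_{L-1}=d\Lambda^K$, where $K$ is a large absolute constant. Draw $N=m^2$ independent uniform unit vectors $\bp_1,\dots,\bp_N\in\R^d$.
\State {\bf\underline{Quiet neurons:}} For each $\ell\in\{L-1,L\}$ compute
\[
\bmu=\frac1N\sum_q\bh_{\ell-1}(\bp_q),\quad \bar\bmu=\frac{\bmu}{\|\bmu\|},\quad s=\sqrt{\|\bmu\|^{-2}-1},\quad t=\sqrt{\frac{2\log(m/n_\ell)}{1+s^2}}.
\]
A neuron $\bw$ of layer $\ell$ is quiet if $-\ip{\bw}{\bar\bmu}/s\in[t,t+1/t]$.
\State {\bf\underline{Isolation:}} Form $\hat Y$ from $\hat G_L$ as in \eqref{eq:hash}. In each quiet column, group the quiet rows whose entries differ by at most $m^{-22}$. The value of a group is any one of its entries. Keep the groups with at least $\Lambda$ rows and with value larger than $m^{-22}$ in modulus.
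\State {\bf\underline{Linking:}} Join two kept groups if they have at least $\Lambda$ rows in common.
\State {\bf\underline{Output:}} For each connected component, its set $S$ of columns and its vector $\hat\bz\in\R^S$ of values.
\end{algorithmic}
\end{algorithm}

\subsection{Recovering a Sample from Its Activations}

We now know $|S_i|$ nonlinear measurements of $\bx_i$, up to the factor $r_i$. The set $S_i$ is itself informative, since the weight vectors of quiet neurons that fire on $\bx_i$ are tilted towards $\bxi_i$. Correlating their average with the features of the probes gives a rough estimate of $\bx_i$. Gauss--Newton steps refine this estimate. Since the network is piecewise linear, they reach the exact solution after finitely many iterations.

\begin{algorithm}[ht]
\caption{Inverting the activations of one sample}\label{alg:invert}
\begin{algorithmic}[1]
\State {\bf\underline{Setup:}} We are given a pair $(S,\hat\bz)$ from Algorithm~\ref{alg:hash}. Let $W_S$ have rows $\bw_k$, $k\in S$.
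\State {\bf\underline{Initialization:}} Put $\bg=\frac1{|S|}\sum_{k\in S}\bw_k$ and $\bv_0=\frac dN\sum_q\ip{\bg}{\bh_{L-2}(\bp_q)}\,\bp_q$.
\State {\bf\underline{Refinement:}} Run $\lceil10\log_2m\rceil$ steps of $\bv_{\tau+1}=(W_SJ_{L-2}(\bv_\tau))^\dagger|\hat\bz|$, where $|\cdot|$ is entrywise.
\State {\bf\underline{Output:}} With $\bv$ the last iterate and $\varsigma$ the common sign of the entries of $\hat\bz$, return $\hat\bx=\bv/\|\bv\|$ and $\hat y=f(\hat\bx)-\varsigma\|\bv\|$.
\end{algorithmic}
\end{algorithm}

\subsection{High-dimensional Inputs}\label{sec:highdim}

If $d>B$, compute the row space of $G_1$. By a fixed rule depending only on that space, choose $U\in\R^{d\times B}$ with orthonormal columns whose range contains it. Run the two algorithms in dimension $B$, with $W_1U$ in place of $W_1$, and multiply the recovered inputs by $U$.

\section{Theoretical Analysis}

This section states the guarantees and the four propositions behind them. Complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:alt}.

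\begin{assumption}\label{as:data}
We have $B,d,m\ge3$. The inputs are unit vectors, and $\|\bx_i-\bx_{i'}\|\ge\delta$ for $i\ne i'$, where $\delta\in(0,1]$. The labels are arbitrary real numbers.
\end{assumption}

Even $\delta=1$ permits batches of size exponential in $d$. The attacker does not need to know $\delta$.

\begin{theorem}[Main theorem]\label{thm:main}
There are absolute constants $K,C_0$ with the following property. Fix a batch satisfying Assumption~\ref{as:data}, and suppose that
\begin{equation}\label{eq:width}
m^{2-\gamma}\ \ge\ (L\log m)^{C_0}\,B\min\{B,d\},\qquad\text{where }\gamma=\frac{C_0}{\sqrt{\delta L}}.
\end{equation}
The attack runs in time polynomial in $m$ and $d$. With probability at least $1-1/m$ over the weights and the probes, the following hold.
\begin{enumerate}
\item[(a)] Given $G_1$ and $G_L$, it returns exactly the set $\{(\bx_i,y_i):i\in[B]\}$.
\item[(b)] If $d\le B$, it uses only $G_L$. For every $\hat G_L$ whose entries are within $\eta\le m^{-30}$ of those of $G_L$, it returns $B$ pairs that, after reordering, satisfy $\|\hat\bx_i-\bx_i\|+|\hat y_i-y_i|\le m^{12}\eta$ for all $i$.
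\end{enumerate}
\end{theorem}

By part (b), the attack survives rounding the gradient to $O(\log m)$ binary places. Its reach therefore does not come from storing many samples in the digits of one real number. The converse is the standard dimension count, which we state for completeness.

\begin{proposition}\label{prop:lower}
Fix any $L\ge1$, any weights in \eqref{eq:net}, and any labels. If $P<B(d-1)$, then every measurable function of the full gradient recovers the set of inputs only on a null subset of $(\mathbb S^{d-1})^B$.
\end{proposition}

For $d\ge3$, recovery on a set of positive measure thus requires $m\ge\min\{B/3,\sqrt{Bd/(3L)}\}$. For a two-layer network ($L=1$) it requires $m\ge B/2$. The batches with all distances greater than $\delta$ form an open set, so separation does not avoid this bound. Combining the two results gives the following.

\begin{corollary}\label{cor:threshold}
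Fix $\delta$. At depth $L=\lceil\log^2m\rceil$, the width needed for exact reconstruction is
\[
m=\tilde\Theta\big(\min\{B,\sqrt{Bd}\}\big),\qquad\text{equivalently}\qquad P=\tilde\Theta(Bd),
\]
with or without a polynomial bound on the running time. For each fixed $\gamma>0$, the constant depth $\lceil C_0^2/(\delta\gamma^2)\rceil$ allows polynomial-time reconstruction whenever $Bd\le m^{2-\gamma}/\operatorname{polylog}(m)$.
\end{corollary}

Indeed, $m^\gamma\le e^{C_0/\sqrt\delta}$ at the first choice of depth. For classification and for deeper networks we have the next result.

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{as:data} and \eqref{eq:width} hold. Continue the network \eqref{eq:net} to $L'$ hidden layers, where $L\le L'\le2^{m/2}$, and let its output be $A\bh_{L'}(\bx)$ for a standard Gaussian matrix $A$. Let the loss of sample $i$ be any real-analytic function $\phi_i$ of the output with $\nabla\phi_i(0)\neq0$, such as the softmax cross-entropy with a one-hot label. Then the inputs can be recovered exactly from $G_1$ and $G_L$ in polynomial time, with probability at least $1-1/m$.
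\end{theorem}

\subsection{Proof Sketch}

Assume $d\le B$ and the hypotheses of Theorem~\ref{thm:main}. The following propositions hold simultaneously with probability $1-O(m^{-2})$. Put $\eps=C_1/(\delta L)$ for a sufficiently large absolute constant $C_1$.

\paragraph{Geometry of deep features.} Depth shrinks all pairwise distances to order $1/L$. It also makes them equal up to a factor $1+O(\eps)$. The features thus resemble the vertices of a small regular simplex.

\begin{proposition}\label{prop:simplex}
Let $\ell\in\{L-1,L\}$, and let $\bar\bmu,s$ be as in Algorithm~\ref{alg:hash}. Then $s\asymp1/L$, and
$\bh_{\ell-1}(\bx_i)=\alpha_i(\bar\bmu+s_i\bxi_i)$ with unit vectors $\bxi_i\perp\bar\bmu$, where
\[
\alpha_i\in[1/2,2],\qquad |s/s_i-1|\le1/\log m,\qquad |\ip{\bxi_i}{\bxi_{i'}}|\le\eps\quad(i\ne i').
\]
\end{proposition}

\paragraph{Collisions.} When $B>m$, the $\bxi_i$ are linearly dependent, so we cannot treat the firing events of a neuron as independent. We use only their joint moments up to order $\eps^{-1/2}$. This is the source of the exponent $\gamma$. For $k\in S_i$, let $R_{ik}=\{j\in R_i:I_{jk}=\{i\}\}$.

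\begin{proposition}\label{prop:collide}
For all $i\neq i'$ and all $k\in S_i$,
\[
|S_i|\ge d\Lambda^{K-2},\qquad |R_i|\ge2\Lambda,\qquad |R_i\cap R_{i'}|<\Lambda,\qquad |R_{ik}|\ge0.9|R_i|.
\]
If $d=B$, each sample also has a neuron in layer $L$ that fires on that sample alone.
\end{proposition}

\paragraph{Decoding.} The output weights $\ba$ do not influence any firing pattern. Their randomness rules out accidental repetitions in \eqref{eq:hash}.

\begin{proposition}\label{prop:decode}
For every $\hat G_L$ as in Theorem~\ref{thm:main}(b), Algorithm~\ref{alg:hash} returns exactly one pair $(S_i,\hat\bz_i)$ for each sample. Each $\hat z_{ik}$ has the sign of $r_i$ and satisfies $|\hat z_{ik}-r_iz_{ik}|\le m^5\eta$.
\end{proposition}

\paragraph{Inversion.} Conditioning on $k\in S_i$ changes the law of $\bw_k$ in only two directions. The resulting bias supplies the initial estimate, and enough randomness remains to make the local problem well conditioned.

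\begin{proposition}\label{prop:invert}
On each pair $(S_i,\hat\bz_i)$ as in Proposition~\ref{prop:decode}, the output of Algorithm~\ref{alg:invert} satisfies $\|\hat\bx-\bx_i\|+|\hat y-y_i|\le m^{12}\eta$.
\end{proposition}

\section{Conclusion and More Discussions}

For deep ReLU networks at initialization, parameter counting gives the correct threshold for gradient inversion, up to logarithmic factors, and a polynomial-time attack attains it.

\subsection{Discussions}

\paragraph{On aggregation as a defense.} A batch larger than the width removes the low-rank structure of the gradient, and a batch larger than the number of neurons defeats attacks that spend one neuron per sample. Neither is enough to hide the data. Our attack sees only a sum, so it applies equally to a gradient securely aggregated over many clients.

\paragraph{On passive and malicious servers.} Proposition~\ref{prop:lower} holds for all weights. At polylogarithmic depth, tampering with the weights therefore increases the size of a fully recoverable batch by at most logarithmic factors.

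\paragraph{On the scope of the results.} The guarantees are asymptotic. The exponents of $\Lambda$ are large, and we make no claim about networks of practical size. We prove stability only for $d\le B$ in the scalar model, and only for noise far below the levels used in differential privacy.

\subsection{Future Work}

It remains open whether the parameter count can be reached efficiently with two or three hidden layers, and whether the depth must grow with $1/\delta$. Trained weights and convolutional layers are not covered. Batch normalization prevents the collapse of features on which we rely \citep{luther}, and it would be useful to know whether it changes the threshold.

\appendix
\section{Proofs}\label{app:proofs}

We choose the constants in the order $C_1,K,C_0$. The generic constants $C,c$ do not depend on $K$ or $C_0$. Until Section~\ref{app:main} we assume $d\le B$.

Condition \eqref{eq:width} forces $\gamma<2$. By taking $C_0$ large, we may therefore assume that $L$, $\Lambda$ and $m$ exceed any given constant and that $16\sqrt\eps\le\gamma$. Hence
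\begin{equation}\label{eq:regime}
B\le m^2,\qquad 1/L\le\eps\le1/64,\qquad m^{1-8\sqrt\eps}\ge\Lambda^{C_0/2}\sqrt{Bd}\ge\Lambda^{C_0/2}d .
\end{equation}
We reveal the probes, then $W_1,\dots,W_L$, and finally $\ba$. When we analyze one of them, we condition on the earlier ones and assume the good events that those determine. The failure probabilities add up.

Besides the inequalities of Chernoff, Bernstein and Hoeffding (the last also for bounded Euclidean vectors), we use the following bound.

\begin{fact}[{\citealp[Theorem 5.39]{vershynin}}]\label{fact:matrix}
Let $X\in\R^{n\times p}$ have independent rows with second moment matrix $I$ and subgaussian norm $O(1)$. With probability at least $1-2e^{-c\tau^2}$, every unit vector $\bu$ satisfies $\big|\|X\bu\|-\sqrt n\big|\le C\sqrt p+\tau$.
\end{fact}

\subsection{Geometry of Deep Features}

For standard Gaussians $Z,Z'$ with correlation $\cos\theta$, where $0\le\theta\le\pi$, \citet{cho} give
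\[
\kappa(\cos\theta):=2\,\E[\sigma(Z)\sigma(Z')]=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.
\]
Since $\kappa'(\cos\theta)=1-\theta/\pi$, the function $\kappa$ is increasing, convex and $1$-Lipschitz. Also $\kappa(-1)=0$ and $\kappa(1)=1$. Let $\kappa_\ell$ be its $\ell$-fold iterate. For a unit vector $\bx$ and a uniform unit vector $\bp$, rotation invariance lets us define numbers $\bar\kappa_\ell,\lambda_\ell$, independent of $\bx$, by
\[
\E\,\kappa_\ell(\ip{\bp}{\bx})=\bar\kappa_\ell,\qquad \E\big[\kappa_\ell(\ip{\bp}{\bx})\,\bp\big]=\frac{\lambda_\ell}{d}\,\bx .
\]

\begin{lemma}\label{lem:kernel}
For $\ell\in\{L-2,L-1\}$ and $i\ne i'$,
\[
1-\bar\kappa_\ell\asymp L^{-2},\qquad |\kappa_\ell(\ip{\bx_i}{\bx_{i'}})-\bar\kappa_\ell|\le\frac{C}{\delta L^3},\qquad \lambda_\ell\ge L^{-C}.
\]
\end{lemma}

\begin{proof}
Let $u=\cos\theta<1$. Then $\kappa(u)-u=(\sin\theta-\theta\cos\theta)/\pi\asymp\theta^3\asymp(1-u)^{3/2}$. By convexity, $1-\kappa(u)\ge(1-u)/2$. The mean value theorem now gives $(1-\kappa(u))^{-1/2}-(1-u)^{-1/2}\asymp1$.

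Thus the sequence $\psi_l(u)=(1-\kappa_l(u))^{-1/2}$ has increments in $[c,C]$, and $\psi_l(-1)\asymp l+1$. Since $\psi_0(u)\le C/\theta$, some integer $b\le C/\theta$ satisfies $u\le\kappa_b(-1)$. By monotonicity,
\[
\psi_\ell(-1)\le\psi_\ell(u)\le\psi_{\ell+b}(-1)\le\psi_\ell(-1)+C/\theta,
\]
and therefore
\begin{equation}\label{eq:equalize}
0\le\kappa_\ell(\cos\theta)-\kappa_\ell(-1)\le\frac{C}{\theta L^3}.
\end{equation}
The angle between $\bp$ and $\bx$ has density proportional to $\sin^{d-2}\theta$. Hence $\E[1/\theta]\le\int_0^\pi\sin^{d-3}/\int_0^\pi\sin^{d-2}\le2$, and averaging \eqref{eq:equalize} gives $0\le\bar\kappa_\ell-\kappa_\ell(-1)\le CL^{-3}$. The first two claims follow, because $1-\kappa_\ell(-1)\asymp L^{-2}$ and the angles between samples are at least $\delta$.

The function $\kappa_\ell$ is increasing and convex, so $\kappa_\ell(u)-\kappa_\ell(-u)\ge\kappa_\ell'(0)u$ for $u\ge0$. The variable $X=\ip{\bp}{\bx}$ is symmetric with variance $1/d$, so $\lambda_\ell=d\,\E[X\kappa_\ell(X)]\ge\kappa'_\ell(0)/2$. Finally, $\kappa_\ell'(0)=\prod_{l=0}^{\ell-1}(1-\theta_l/\pi)$, where $\theta_l=\arccos\kappa_l(0)\le\min\{\pi/2,C/(l+1)\}$. This product is at least $L^{-C}$.
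\end{proof}

\begin{lemma}\label{lem:finite}
Let $\bmu_\ell=\frac1N\sum_q\bh_\ell(\bp_q)$ and $\zeta=C\Lambda/\sqrt m$. With probability $1-O(m^{-3})$, the following hold for all $\ell\le L$.
\begin{enumerate}
\item[(a)] For all $\bx,\bx'$ among the samples and probes, $\ip{\bh_\ell(\bx)}{\bh_\ell(\bx')}$ is within $\zeta$ of $\kappa_\ell(\ip{\bx}{\bx'})$. Both $\ip{\bh_\ell(\bx)}{\bmu_\ell}$ and $\|\bmu_\ell\|^2$ are within $\zeta$ of $\bar\kappa_\ell$.
\item[(b)] We have $\frac1N\sum_q\bp_q\bp_q^\top\preceq\frac2dI$. For all $i$, the vectors $\frac1N\sum_q\bp_q$ and $\frac1N\sum_q\kappa_\ell(\ip{\bp_q}{\bx_i})\bp_q-\frac{\lambda_\ell}d\bx_i$ have norm at most $\Lambda/m$.
\item[(c)] All entries of $W_\ell\bh_{\ell-1}(\bx_i)$ have modulus at least $m^{-7}$, and at least $m/4$ of them are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a pair $\bx,\bx'$ and a layer. By Bernstein's inequality, with probability $1-m^{-10}$ the layer multiplies each squared norm by $1+O(\sqrt{\log m/m})$ and maps the cosine $u$ of the pair to $\kappa(u)+O(\sqrt{\log m/m})$. There are at most $4m^4$ pairs and $m$ layers. Since $\kappa$ is $1$-Lipschitz, the errors accumulate to $O(L\sqrt{\log m/m})$. This proves the first claim of (a).

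By Hoeffding's inequality, an average of $N$ independent vectors of norm at most one is within $C\sqrt{\log m}/m$ of its mean with probability $1-m^{-10}$. Applying this to the scalars $\kappa_\ell(\ip{\bp_q}{\bx})$ gives the rest of (a). If $\bx$ is a probe, its own term contributes only $O(1/N)$. The same bound gives (b), using the Frobenius norm for $\bp_q\bp_q^\top$.

Given the previous layers, the entries of each vector in (c) are independent centered Gaussians with standard deviation at least $1/2$. There are $BLm\le m^4$ entries in total. A union bound and Chernoff's inequality give (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simplex}]
Write $\bar\kappa=\bar\kappa_{\ell-1}$ and decompose the features along $\bar\bmu$. Lemma~\ref{lem:finite}(a) gives $\alpha_i=\sqrt{\bar\kappa}+O(\zeta)$ and
\[
\alpha_i\alpha_{i'}s_is_{i'}\ip{\bxi_i}{\bxi_{i'}}=\kappa_{\ell-1}(\ip{\bx_i}{\bx_{i'}})-\bar\kappa+O(\zeta).
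\]
By \eqref{eq:regime}, $\zeta\le\Lambda^{-4}$. Taking $i=i'$ and using Lemma~\ref{lem:kernel}, we get $s_i^2=(1/\bar\kappa-1)(1+O(\Lambda^{-2}))\asymp L^{-2}$. The same estimate holds for $s^2=\|\bmu\|^{-2}-1$. For $i\neq i'$ the right side of the display is $O(1/(\delta L^3))$, so $|\ip{\bxi_i}{\bxi_{i'}}|\le C/(\delta L)$.
\end{proof}

\subsection{Collision Bounds}

Fix $\ell\in\{L-1,L\}$ and a neuron $\bw$ of layer $\ell$. Let $\cA_i$ be the event that it is quiet and fires on $\bx_i$. We have $s^2\le\eps$. Since $1\le n_\ell\le m/e$, the definition of $t$ gives
\begin{equation}\label{eq:t}
1\le t^2\le2\log m,\qquad e^{-(1+s^2)t^2/2}=n_\ell/m,\qquad e^{-t^2/2}\le m^{\eps}\,n_\ell/m .
\end{equation}
The neuron fires on $\bx_i$ exactly when $\ip{\bw}{\bxi_i}>-\ip{\bw}{\bar\bmu}/s_i$. For a quiet neuron, Proposition~\ref{prop:simplex} places this threshold in $[t_-,t+5/t]$, where
\[
t_-:=t(1-1/\log m)\ge1/2,\qquad t_-^2\ge t^2-4 .
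\]
The family $(\ip{\bw}{\bxi_i})_i$ is independent of $\ip{\bw}{\bar\bmu}$. The standard Gaussian tail estimates give $\Pr(\text{quiet})\asymp(s/t)e^{-s^2t^2/2}$ and $\Pr(\cA_i\mid\text{quiet})\asymp t^{-1}e^{-t^2/2}$. Consequently
\begin{equation}\label{eq:one}
\Pr(\cA_i)\asymp\frac{s\,n_\ell}{t^2m},\qquad\text{so}\qquad cn_\ell/\Lambda\le m\Pr(\cA_i)\le Cn_\ell .
\end{equation}

Let $I$ be a set of $\nu$ samples. The variable $\sum_{i\in I}\ip{\bw}{\bxi_i}$ has variance at most $\nu(1+\nu\eps)$, and it exceeds $\nu t_-$ on $\bigcap_{i\in I}\cA_i$. Using $1/(1+\nu\eps)\ge1-\nu\eps$, we obtain
\begin{equation}\label{eq:many}
\Pr\Big(\bigcap_{i\in I}\cA_i\ \Big|\ \text{quiet}\Big)\le\exp\Big(-\frac{\nu t_-^2}{2(1+\nu\eps)}\Big)\le\big(e^2\,m^{\nu\eps}e^{-t^2/2}\big)^\nu .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:collide}]
\emph{Columns.} By \eqref{eq:one} and Chernoff's inequality, $|S_i|\ge cd\Lambda^{K-1}\ge d\Lambda^{K-2}$ for all $i$, with probability $1-m^{-3}$.

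Take $\nu=\lceil\eps^{-1/2}\rceil$. Then $\nu\le L$ and $(\nu+1)\eps\le3\sqrt\eps$. By \eqref{eq:t} and \eqref{eq:many}, each column $k$ satisfies
\[
\E\big[|I_k|(|I_k|-1)\cdots(|I_k|-\nu+1)\big]\le\big(e^2m^{3\sqrt\eps-1}Bd\Lambda^K\big)^\nu .
\]
Markov's inequality shows that, except with probability $m^{-5\sqrt\eps\nu}\le m^{-5}$,
\begin{equation}\label{eq:load}
|I_k|\le Q:=\nu+e^2m^{8\sqrt\eps-1}Bd\Lambda^K .
\end{equation}
We assume this for all $k$.

\emph{Rows.} The sets $I_k$ are now fixed, and the rows of $W_L$ are independent. Apply \eqref{eq:many} to two samples in layer $L$. This gives
\[
\Pr(\cA_{i'}\mid\cA_i)\le Ct\,m^{4\eps}e^{-t^2/2}\le\rho:=\Lambda^4m^{8\sqrt\eps-1}.
\]
By \eqref{eq:regime},
\begin{equation}\label{eq:sparse}
\rho\le\Lambda^{4-C_0/2}/d,\qquad Q\rho\le\Lambda^{5-C_0/2}+e^2\Lambda^{K+4-C_0}\le1/100 .
\end{equation}
The variable $|R_i|$ is binomial with mean $\bar R_i\in[c\Lambda^2,C\Lambda^3]$. For $k\in S_i$, the variable $|R_i\setminus R_{ik}|$ is binomial with mean at most $Q\rho\bar R_i\le\bar R_i/100$. Except with probability $e^{-c\Lambda^2}$, we therefore have $|R_i|\ge\bar R_i/2\ge2\Lambda$ and $|R_i\setminus R_{ik}|\le\bar R_i/20\le|R_i|/10$.

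The variable $|R_i\cap R_{i'}|$ is binomial with mean at most $C\Lambda^3\rho\le1$. It reaches $\Lambda$ with probability at most $1/\lceil\Lambda\rceil!$. Each of these failure probabilities is below $m^{-10}$, so a union bound applies.

If $d=B$, then $B\rho\le1/100$ by \eqref{eq:sparse}. The argument for $R_{ik}$ then works with $[B]$ in place of $I_k$, which proves the last claim.
\end{proof}

\subsection{Correctness of Decoding}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
Condition on everything except $\ba$. Fix a quiet column $k$ and distinct subsets $I,I'\subseteq I_k$. Put $\chi_i=\mathbf 1_{I}(i)-\mathbf 1_{I'}(i)$. The sum $\sum_i\chi_ir_iz_{ik}$ is Gaussian, with standard deviation
\[
\Big\|\sum_{i\in I_k}\chi_iz_{ik}\bh_L(\bx_i)\Big\| .
\]
Choose $i$ with $\chi_i\ne0$ and a row $j\in R_{ik}$. Only sample $i$ contributes to the $j$-th coordinate of this vector. By Lemma~\ref{lem:finite}(c), the standard deviation is at least $m^{-14}\sqrt{2/m}\ge m^{-15}$. So the sum has modulus at least $m^{-21}$, except with probability $m^{-6}$.

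Apply this to the at most $2m^3$ pairs $(I_{jk},I_{j'k})$ and $(I_{jk},\emptyset)$. With probability $1-O(m^{-3})$,
\[
I_{jk}\ne I_{j'k}\ \Rightarrow\ |Y_{jk}-Y_{j'k}|\ge m^{-21},\qquad I_{jk}\ne\emptyset\ \Rightarrow\ |Y_{jk}|\ge m^{-21}.
\]
Each $r_i$ is Gaussian with standard deviation at least $1/2$. So with probability $1-O(m^{-3})$ we also have
\begin{equation}\label{eq:a}
\min_j|a_j|\ge m^{-4},\qquad\min_i|r_i|\ge m^{-5},\qquad\|\ba\|\le2\sqrt m .
\end{equation}
Then $|\hat Y_{jk}-Y_{jk}|\le m^5\eta\le m^{-25}$. The groups in column $k$ are therefore exactly the level sets of $j\mapsto I_{jk}$.

The group with $I_{jk}=\emptyset$ is discarded because its value is small. A group with $|I_{jk}|\ge2$ lies in some $R_i\cap R_{i'}$, and is discarded because it has fewer than $\Lambda$ rows. The remaining groups are the sets $R_{ik}$. Each is kept, and its value is within $m^5\eta$ of $r_iz_{ik}$ and has the same sign. Two groups of the same sample share at least $0.8|R_i|\ge\Lambda$ rows, while groups of different samples share fewer than $\Lambda$. The connected components thus correspond to the samples.
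\end{proof}

\subsection{Stability of the Jacobian}

Any segment splits into finitely many intervals on which $J_\ell$ is constant. Since $\bh_\ell(\bv)=J_\ell(\bv)\bv$ is continuous,
\begin{equation}\label{eq:integral}
\bh_\ell(\bx)-\bh_\ell(\bv)=\int_0^1J_\ell\big(\bv+\theta(\bx-\bv)\big)(\bx-\bv)\,d\theta .
\end{equation}
Fix a sample $\bx=\bx_i$. By the Sauer--Shelah lemma, $m$ linear forms on $\R^d$ have at most $(m+1)^d$ patterns of strict positivity. By induction on the layer, $J_\ell$ takes at most $(m+1)^{d\ell}\le e^{2d\Lambda}$ values. Hence
\[
\cU_\ell:=\bigcup_{\bv\in\R^d}\big(\range J_\ell(\bv)+\range J_\ell(\bx)\big)
\]
is a union of at most $e^{2d\Lambda}$ subspaces of dimension at most $2d$, determined by $W_1,\dots,W_\ell$. Let $\mathcal B$ be the closed ball of radius $\Lambda^{-24}$ around $\bx$.

\begin{lemma}\label{lem:jac}
With probability $1-m^{-6}$, the following hold for all $\ell\le L$ and $\bv\in\mathcal B$. The singular values of $J_\ell(\bx)$ lie in $[1/4,3]$, and
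\[
\|J_\ell(\bv)-J_\ell(\bx)\|\le\Lambda^{-5},\qquad \|W_\ell(\bh_{\ell-1}(\bv)-\bh_{\ell-1}(\bx))\|\le m\|\bv-\bx\| .
\]
\end{lemma}

\begin{proof}
With the stated probability, each layer has the following properties for all $\bu\in\cU_{\ell-1}$.
\begin{enumerate}
\item[(I)] For every set $T$ of rows, $\|(W_\ell)_T\bu\|\le C\sqrt{|T|\log m+d\Lambda}\,\|\bu\|$.
\item[(II)] $(1-1/L)\|\bu\|\le\sqrt{2/m}\,\|D_\ell(\bx)W_\ell\bu\|\le(1+1/L)\|\bu\|$.
\item[(III)] At most $2\Lambda^{-12}m$ entries of $W_\ell\bh_{\ell-1}(\bx)$ have modulus at most $\Lambda^{-12}\|\bh_{\ell-1}(\bx)\|$.
\end{enumerate}
For (I), apply Fact~\ref{fact:matrix} with $\tau^2=C(|T|\log m+d\Lambda)$, and take a union bound over the subspaces and the sets $T$. For (II), note that $\bh_{\ell-1}(\bx)\ne0$ by (II) for the earlier layers. The symmetry $\bw\mapsto-\bw$ shows that the rows of $\sqrt2D_\ell(\bx)W_\ell$ have second moment matrix $I$. Fact~\ref{fact:matrix} and a union bound then give relative error $C\sqrt{d\Lambda/m}\le1/L$. Property (III) is Chernoff's inequality.

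Property (II) gives the claim on singular values. Put $\Delta_\ell=\sup_{\bv\in\mathcal B}\|J_\ell(\bv)-J_\ell(\bx)\|$, so $\Delta_0=0$. Assume inductively that $\Delta_{\ell-1}\le1$, and fix $\bv\in\mathcal B$. The vector $\bu=\bh_{\ell-1}(\bv)-\bh_{\ell-1}(\bx)$ lies in $\cU_{\ell-1}$, and $\|\bu\|\le4\|\bv-\bx\|$ by \eqref{eq:integral}. So (I) gives
\[
\|W_\ell\bu\|\le C\sqrt{m\log m}\,\|\bv-\bx\|\le m\|\bv-\bx\| .
\]
Let $T$ be the set of neurons on which $D_\ell(\bv)$ and $D_\ell(\bx)$ differ. Each $j\in T$ is either counted in (III) or satisfies $|(W_\ell\bu)_j|\ge\Lambda^{-12}/4$. Thus
\[
|T|\le2\Lambda^{-12}m+C\Lambda^{-24}m\log m\le3\Lambda^{-12}m .
\]
Now write
\[
J_\ell(\bv)-J_\ell(\bx)=\sqrt{2/m}\,\Big[D_\ell(\bx)W_\ell\big(J_{\ell-1}(\bv)-J_{\ell-1}(\bx)\big)+\big(D_\ell(\bv)-D_\ell(\bx)\big)W_\ell J_{\ell-1}(\bv)\Big].
\]
Applying (II) to the first term and (I) to the second gives $\Delta_\ell\le(1+1/L)\Delta_{\ell-1}+C\Lambda^{-6}\sqrt{\log m}$. Hence $\Delta_\ell\le CL\Lambda^{-6}\sqrt{\log m}\le\Lambda^{-5}$, which closes the induction.
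\end{proof}

\subsection{Correctness of Inversion}

We keep $\bx=\bx_i$ and write $S=S_i$, $n=|S|\ge d\Lambda^{K-2}$, $\bh=\bh_{L-2}$ and $M(\bv)=W_SJ_{L-2}(\bv)$. The quantities $\bmu,\bxi_i,s,t$ are those for layer $L-1$.

Condition on the probes, on $W_1,\dots,W_{L-2}$, and on the set $S$. The rows of $W_S$ are then independent Gaussian vectors, each conditioned on $\cA_i$. This event depends only on the projection to the plane $E=\operatorname{span}(\bar\bmu,\bxi_i)$. So each row has the form
\[
\bw=\omega_1\bar\bmu+\omega_2\bxi_i+\bw^\perp,
\]
where $\bw^\perp$ is a standard Gaussian vector in $E^\perp$, independent of $\omega=(\omega_1,\omega_2)$. On $\cA_i$ we have $|\omega_1|\ge st$ and $\omega_2\ge t_-\ge1/2$. By \eqref{eq:t} and \eqref{eq:one}, the density of $\omega$ is at most $Ct^2/s\le C\Lambda$. Since $\Pr(\cA_i)\ge1/m$, we also have $\|\omega\|\le C\sqrt{\log m}$ with probability $1-m^{-10}$.

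\begin{lemma}\label{lem:cond}
With probability $1-O(m^{-6})$, every $\bv\in\mathcal B$ satisfies
\[
\|M(\bv)-M(\bx)\|\le\sqrt n\,\Lambda^{-4},\qquad \sigma_{\min}(M(\bv))\ge\sqrt n\,\Lambda^{-2}/16 .
\]
\end{lemma}

\begin{proof}
Use the bound on $\|\omega\|$ for the components of the rows in $E$, and Fact~\ref{fact:matrix} with a union bound for their components in $E^\perp$. For all $\bu\in\cU_{L-2}$ this gives
\begin{equation}\label{eq:upper}
\|W_S\bu\|\le C\big(\sqrt{n\log m}+\sqrt{d\Lambda}\big)\|\bu\|\le\sqrt n\,\Lambda\|\bu\| .
\end{equation}
The first claim follows from Lemma~\ref{lem:jac}.

For a fixed unit vector $\bu$, we claim that $\Pr(|\ip{\bw}{\bu}|\le\Lambda^{-2})\le1/4$. If the projection of $\bu$ to $E^\perp$ has norm at least $1/2$, then $\ip{\bw}{\bu}$ has density at most one, and the claim follows. Otherwise its projection to $E$ has norm at least $1/2$. Given $\bw^\perp$, the event then confines $\omega$ to a strip of width at most $4\Lambda^{-2}$. Its probability is at most $C\Lambda\cdot\Lambda^{-2}\sqrt{\log m}+m^{-10}\le1/4$.

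By Hoeffding's inequality, $\|W_S\bu\|\ge\Lambda^{-2}\sqrt{n/2}$ except with probability $e^{-n/8}$. Take a union bound over a $(1/m)$-net of the unit sphere of $\range J_{L-2}(\bx)$, of size at most $(3m)^d$. By \eqref{eq:upper}, we get $\|W_S\bu\|\ge\sqrt n\Lambda^{-2}/2$ on this whole sphere. Lemma~\ref{lem:jac} then gives $\sigma_{\min}(M(\bx))\ge\sqrt n\Lambda^{-2}/8$. The second claim now follows from the first.
\end{proof}

\begin{lemma}\label{lem:init}
If $K$ is a large enough absolute constant, then with probability $1-O(m^{-6})$ a positive multiple of $\bv_0$ lies in $\mathcal B$.
\end{lemma}

\begin{proof}
Substitute $\bxi_i=\bh(\bx)/(\alpha_is_i)-\bar\bmu/s_i$ and average the rows of $W_S$. The bounds on $\omega$ give
\[
\bg=\beta_1\bh(\bx)+\beta_2\bmu+\bg^\perp,\qquad 1/4\le\beta_1\le C\Lambda,\quad|\beta_2|\le C\Lambda,
\]
where $\sqrt n\,\bg^\perp$ is a standard Gaussian vector in $E^\perp$. With probability $1-m^{-6}$ we have $|\ip{\bg^\perp}{\bh(\bp_q)}|\le C\sqrt{\log m/n}$ for every $q$. By Lemma~\ref{lem:finite}(a) and $n\le m$,
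\[
\ip{\bg}{\bh(\bp_q)}=\beta_1\kappa_{L-2}(\ip{\bp_q}{\bx})+\beta_2\bar\kappa_{L-2}+e_q,\qquad|e_q|\le C\Lambda^2/\sqrt n .
\]
Lemma~\ref{lem:finite}(b) and the Cauchy--Schwarz inequality give $\|\frac dN\sum_qe_q\bp_q\|\le\sqrt{2d}\max_q|e_q|$. Applying Lemma~\ref{lem:finite}(b) to the other two terms as well, we get
\[
\|\bv_0-\beta_1\lambda_{L-2}\bx\|\le C\Lambda^2d/m+C\Lambda^2\sqrt{d/n}\le C\Lambda^{3-K/2}.
\]
By Lemma~\ref{lem:kernel}, $\beta_1\lambda_{L-2}\ge L^{-C}/4$. So $\bv_0/(\beta_1\lambda_{L-2})\in\mathcal B$ once $K$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:invert}]
Assume the last three lemmas for all $B\le m^2$ samples. We have $|\hat\bz_i|=|r_i|M(\bx)\bx+\bm e$, where $\|\bm e\|\le\sqrt n\,m^5\eta$. Since $M$ is invariant under positive rescaling, the vectors $\bv_\tau/|r_i|$ for $\tau\ge1$ are iterates of the map $\Phi(\bv)=M(\bv)^\dagger|\hat\bz_i|/|r_i|$. By Lemma~\ref{lem:init}, we may start this iteration in $\mathcal B$.

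For $\bv\in\mathcal B$, the matrix $M(\bv)$ has full column rank, so
\begin{equation}\label{eq:step}
\Phi(\bv)-\bx=M(\bv)^\dagger\big[(M(\bx)-M(\bv))\bx+\bm e/|r_i|\big].
\end{equation}
By \eqref{eq:integral},
\begin{align*}
(M(\bx)-M(\bv))\bx&=W_S(\bh(\bx)-\bh(\bv))-M(\bv)(\bx-\bv)\\
&=\int_0^1\big[M(\bv+\theta(\bx-\bv))-M(\bv)\big](\bx-\bv)\,d\theta .
\end{align*}
Lemma~\ref{lem:cond} bounds the norm of this vector by $2\sqrt n\Lambda^{-4}\|\bv-\bx\|$. Together with \eqref{eq:a}, this yields
\[
\|\Phi(\bv)-\bx\|\le32\Lambda^{-2}\|\bv-\bx\|+16\Lambda^2m^{10}\eta\le\tfrac12\|\bv-\bx\|+\tfrac12m^{11}\eta .
\]
Thus the iterates stay in $\mathcal B$. From step $\lceil9\log_2m\rceil$ on, they are within $m^{-9}+m^{-19}<m^{-8}$ of $\bx$. At this distance, Lemmas~\ref{lem:jac} and~\ref{lem:finite}(c) show that all firing patterns agree with those of $\bx$. So $M(\bv)=M(\bx)$, and the first term in \eqref{eq:step} vanishes.

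The last iterate $\bv$ of the algorithm therefore satisfies $\big\|\bv-|r_i|\bx\big\|\le16\Lambda^2m^5\eta$. It follows that $\|\hat\bx-\bx\|\le m^{11}\eta$ and $|\varsigma\|\bv\|-r_i|\le m^6\eta$. By \eqref{eq:a}, \eqref{eq:integral} and Lemma~\ref{lem:jac}, $f$ is $8\sqrt m$-Lipschitz on $\mathcal B$. Since $y_i=f(\bx)-r_i$, the total error is at most $(m^{11}+8m^{11.5}+m^6)\eta\le m^{12}\eta$.
\end{proof}

\subsection{Proof of the Main Theorem}\label{app:main}

Since $L\le m$ and $B\le m^2$, every step of the attack takes polynomial time. For $d\le B$, part (b) follows from Propositions~\ref{prop:decode} and~\ref{prop:invert}, and part (a) is the case $\eta=0$. The failure probability is $O(m^{-2})\le1/m$.

Now let $d>B$. Let $U$ be the matrix that the rule of Section~\ref{sec:highdim} assigns to $V=\operatorname{span}(\bx_1,\dots,\bx_B)$. It is deterministic, so $W_1U$ is a standard Gaussian matrix. The network with first layer $W_1U$ and inputs $U^\top\bx_i$ has the same hidden features and the same $G_L$. It satisfies the hypotheses in dimension $B$, and we assume all its good events. It remains to show that the row space of $G_1$ is then almost surely $V$.

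Let $\bb_{\ell,i}$ be the gradient of the loss of sample $i$ with respect to $W_\ell\bh_{\ell-1}(\bx_i)$. Then
\[
G_1=\sum_i\bb_{1,i}\bx_i^\top,\qquad \bb_{\ell,i}=\sqrt{2/m}\,D_\ell(\bx_i)W_{\ell+1}^\top\bb_{\ell+1,i}.
\]
We show by downward induction that $\bb_{\ell,1},\dots,\bb_{\ell,B}$ are linearly independent. The support of $\bb_{L,i}$ is exactly the set of neurons of layer $L$ that fire on $\bx_i$. So the case $\ell=L$ follows from the last claim of Proposition~\ref{prop:collide}.

For $\ell<L$, let $\Pi$ project onto the orthogonal complement of $\bh_\ell(\bx_1),\dots,\bh_\ell(\bx_B)$. Under the original Gaussian law, condition on $W_{\ell+1}(I-\Pi)$ and on the weights of all other layers. This fixes the features of the batch and the vectors $\bb_{\ell+1,i}$, while $W_{\ell+1}\Pi$ remains Gaussian. Suppose that the $\bb_{\ell+1,i}$ are linearly independent and that each $D_\ell(\bx_i)$ has rank at least $m/4$, as in Lemma~\ref{lem:finite}(c).

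The vectors $\Pi W_{\ell+1}^\top\bb_{\ell+1,i}$ then have a joint density on $(\range\Pi)^B$, and $D_\ell(\bx_i)\Pi$ has rank at least $m/4-B\ge B$. Given all but the $i$-th of these vectors, $\bb_{\ell,i}$ has a density on an affine space of dimension at least $B$. It almost surely avoids the span of the other $B-1$ vectors $\bb_{\ell,i'}$. This completes the induction. The case $\ell=1$ shows that $G_1$ has row space $V$. \qed

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The firing patterns divide $\R^d$ into finitely many convex cones, whose boundaries meet the sphere in null sets. So, up to a null set, $(\mathbb S^{d-1})^B$ is a finite union of open sets on each of which the gradient is a polynomial map. By analyticity, the differential of such a map has constant rank outside a closed null set. This rank is at most $P<B(d-1)$.

By the constant rank theorem, the remaining points are covered by countably many charts in which the map is a coordinate projection with fibers of positive dimension. A decoder is constant on each fiber, so it is correct at no more than $B!$ points of that fiber. By Fubini's theorem, it is correct only on a null set.
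\end{proof}

\section{Alternative Method for General Losses}\label{app:alt}

We prove Theorem~\ref{thm:general}, starting with $d\le B$. Let $\bm\beta_i$ be the gradient of the loss of sample $i$ with respect to $\bh_L(\bx_i)$. For quiet $j$ and $k$,
\[
H_{jk}:=\frac m2(G_L)_{jk}=\sum_{i\in I_{jk}}\beta_{ij}z_{ik}.
\]
The isolated entries of a column no longer coincide. However, ratios of isolated entries in two columns still do.

\paragraph{The method.} For each pair of quiet columns $k<k'$, group the quiet rows with $H_{jk}H_{jk'}\ne0$ by the ratio $H_{jk}/H_{jk'}$. Keep the groups with at least $\Lambda$ rows, and link them as in Algorithm~\ref{alg:hash}. For each component, pass its set of columns and a positive vector with the observed ratios to Algorithm~\ref{alg:invert}, and return $\hat\bx$.

Propositions~\ref{prop:simplex} and~\ref{prop:collide} and Lemmas~\ref{lem:finite}--\ref{lem:init} involve only the probes and $W_1,\dots,W_L$, so they still apply. We need two more events.

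First, every layer has a neuron that fires on each sample. This fails with probability at most $BL'2^{-m}$.

Second, $|I_{jk}|<\nu=\lceil\eps^{-1/2}\rceil$ for all $j,k$. By \eqref{eq:many}, \eqref{eq:load} and \eqref{eq:sparse}, a given pair violates this with probability at most
\[
\big(e^2Q\Lambda^3m^{3\sqrt\eps-1}\big)^\nu\le\big(Q\rho\,m^{-5\sqrt\eps}\big)^\nu\le m^{-5}.
\]

Since $2\nu\eps<1$, the Gram matrix of any $2\nu$ or fewer of the $\bxi_i$ is strictly diagonally dominant. Hence any $2\nu$ or fewer of the features $\bh_{L-2}(\bx_i)$ are linearly independent.

\begin{lemma}\label{lem:generic}
On these events, the following hold almost surely. All $\beta_{ij}$ are nonzero. If $k\neq k'$, the four sets $I_{jk},I_{j'k},I_{jk'},I_{j'k'}$ are nonempty, and $H_{jk}H_{j'k'}=H_{j'k}H_{jk'}$, then $I_{jk}=I_{j'k}$ and $I_{jk'}=I_{j'k'}$.
\end{lemma}

\begin{proof}
Condition on the probes and on $W_1,\dots,W_{L-2}$. There are finitely many possibilities for the quiet sets and for the matrices $D_\ell(\bx_i)$ with $\ell\ge L-1$. Fix one that is compatible with the events above. With these matrices frozen, $\beta_{ij}$ and $H_{jk}$ are real-analytic functions of $(W_{L-1},\dots,W_{L'},A)$ on the whole parameter space. A nonzero analytic function vanishes only on a null set. It therefore suffices to show that no $\beta_{ij}$ is identically zero, and that an identically vanishing minor forces the stated equalities.

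Replace $A$ by $\theta A$ and let $\theta\to0$. Then $\bm\beta_i/\theta$ tends to
\[
\bm\beta_i^0=(2/m)^{(L'-L)/2}\,W_{L+1}^\top D_{L+1}(\bx_i)\cdots W_{L'}^\top D_{L'}(\bx_i)\,A^\top\nabla\phi_i(0).
\]
No $D_\ell(\bx_i)$ is zero and $\nabla\phi_i(0)\neq0$, so each entry of $\bm\beta_i^0$ is a nonzero polynomial. This proves the first claim.

These polynomials do not involve $W_{L-1}$. Fix the later weights so that all $\beta^0_{ij}$ are nonzero, and put $\bu_{jk}=\sum_{i\in I_{jk}}\beta^0_{ij}\bh_{L-2}(\bx_i)$. Then $H_{jk}/\theta\to\ip{\bw_k}{\bu_{jk}}$. If the minor vanishes identically, then
\[
\ip{\bw_k}{\bu_{jk}}\ip{\bw_{k'}}{\bu_{j'k'}}=\ip{\bw_k}{\bu_{j'k}}\ip{\bw_{k'}}{\bu_{jk'}}\qquad\text{for all }\bw_k,\bw_{k'} .
\]
Thus $\bu_{jk}\bu_{j'k'}^\top=\bu_{j'k}\bu_{jk'}^\top$. All four vectors are nonzero by linear independence, so $\bu_{jk}$ is a nonzero multiple of $\bu_{j'k}$. Together these two vectors involve fewer than $2\nu$ features, all with nonzero coefficients. Hence $I_{jk}=I_{j'k}$. The same argument applies to $k'$.
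\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:generic}, the sets $I_{jk}$ and $I_{jk'}$ are constant on each group. If their union contains two samples, the group has fewer than $\Lambda$ rows. So the kept groups are exactly the sets $R_{ik}\cap R_{ik'}$ with $k<k'$ in $S_i$. Each has at least $0.8|R_i|$ rows and has ratio $z_{ik}/z_{ik'}$.

Two groups of the same sample share at least $0.6|R_i|\ge\Lambda$ rows, while groups of different samples share fewer than $\Lambda$. Each component therefore yields $S_i$ and a positive multiple of $(z_{ik})_{k\in S_i}$. The proof of Proposition~\ref{prop:invert}, with $\eta=0$ and this multiple in place of $|r_i|$, gives $\hat\bx=\bx_i$.

For $d>B$, the reduction in Section~\ref{app:main} applies unchanged. Its base case needs only that all $\beta_{ij}$ are nonzero. The total failure probability is again $O(m^{-2})\le1/m$.
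\end{proof}

\end{document}
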